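\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\inc}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Gaussian Approximations for Increments of the Uniform Empirical and Quantile Processes: One Coupling for All Endpoints}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We construct Brownian bridges that approximate the increments of the uniform empirical and quantile processes with an error of optimal order for every set of endpoints and every lower cutoff on the length. The coupling depends on neither. At a given endpoint, the error over a length $s$ is of order $n^{-1/2}\log(e+ns)$, with exponential tails and universal constants. For a general set of endpoints, the optimal order is determined by a covering number. The empirical inequality is also maximal in the sample size. At the finite-count scale, the best almost sure order of the weighted error is $\log\log n/\log\log\log n$ for empirical increments and $\log n$ for quantile increments. We then find the exact scale above which one bridge can serve for both kinds of increments, and show that a random shift of the endpoint removes this restriction. These results strengthen a recent theorem of Necir and correct its common-bridge assertion. An application to randomly censored data is given.

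\section{Introduction}\label{Sec1}

Weighted approximations measure the distance from an empirical or quantile process to a Brownian bridge on a scale that shrinks near $0$ and $1$. This makes them suitable for statistics built from extreme observations. When the data are randomly censored, the tail of the uncensored observations corresponds to an interior point of the unit interval \cite{EnKo92,DeEn96}. The same accuracy is then needed for increments ending at that point.

Let $U_1,U_2,\ldots$ be i.i.d.\ uniform variables on $(0,1)$. Write $\mathbb U_n$ for the empirical distribution function of the first $n$, and $U_{1:n}\le\cdots\le U_{n:n}$ for their order statistics. Let $V_n(u):=U_{\lceil nu\rceil:n}$, with $V_n(0):=0$, and
\[
\alpha_n(u):=\sqrt n\{\mathbb U_n(u)-u\},\qquad
\beta_n(u):=\sqrt n\{u-V_n(u)\},\qquad 0\le u\le1 .
\]
For a function $f$, put $f(s;t):=f(t)-f(t-s)$. For $0\le\nu<1/2$, $k>0$ and $T\subset[0,1]$, define
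\begin{align*}
\Delta^{\circ}_{n,\nu}(f;k)&:=\sup_{k/n\le u\le1-k/n}\frac{n^{\nu}|f(u)|}{\{u(1-u)\}^{1/2-\nu}},\\
\Delta_{n,\nu}(f;T,k)&:=\sup_{t\in T}\ \sup_{k/n\le s<t}\frac{n^{\nu}|f(s;t)|}{s^{1/2-\nu}}
=\sup_{t\in T}\ \sup_{k/n\le s<t}\frac{\sqrt n\,|f(s;t)|}{(ns)^{1/2-\nu}} .
\end{align*}
Given $\lambda>0$, $t\in(0,1)$ and standard Brownian bridges $B_n'$, the four approximations of interest are
\begin{align}
\Delta^{\circ}_{n,\nu}(\alpha_n-B_n';\lambda)&=\OP(1),\label{E1}\\
\Delta_{n,\nu}(\alpha_n-B_n';\{t\},\lambda)&=\OP(1),\label{E2}\\
\Delta^{\circ}_{n,\eta}(\beta_n-B_n';\lambda)&=\OP(1),\label{Q1}\\
\Delta_{n,\eta}(\beta_n-B_n';\{t\},\lambda)&=\OP(1).\label{Q2}
\end{align}

Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason \cite[Theorem 2.1 and Corollary 2.1]{CsCsHM86} constructed one sequence of bridges satisfying \eqref{E1} for $\nu<1/4$ and \eqref{Q1} for $\eta<1/2$. Mason and van Zwet \cite{MvZ87} obtained the dual ranges $\nu<1/2$ and $\eta<1/4$. They showed that the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT75} has an error of order $n^{-1/2}\log(ek)$, with exponential tails, on $[0,k/n]$ and on $[1-k/n,1]$; see also \cite{Mason01}. Rio \cite{Rio94} developed local invariance principles for classes of functions. For the approximation of $\sqrt m\,\alpha_m$ on $[0,k/n]$ by a Kiefer process, uniformly in $m\le n$, Castelle and Laurent-Bonvalot \cite{CLB98} obtained the order $(\log k)^2$. The preprint \cite{Cas09} lowers the exponent to $3/2$.

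Weighted limit theorems for increments go back to \cite{SW82,Alex87}. The closest result to ours is Theorem 1 of Necir \cite{Necir26}, which follows the announcement \cite{Necir17}. For a fixed $t$, it gives bridges depending on $t$ that satisfy \eqref{E1} and \eqref{E2} for $\nu<1/4$. It gives \eqref{Q2} for $\eta<1/2$, with an auxiliary Gaussian process in place of the increments of these bridges. It also asserts that the same bridges satisfy \eqref{Q1} for all $\eta<1/2$. If only \eqref{E2} is wanted, at one prescribed $t$, the range $\nu<1/2$ already follows from \cite{MvZ87} by rotating the sample. That coupling again depends on $t$.

This paper makes three contributions. First, we construct a single coupling that serves all endpoints and all lengths. In the empirical case it controls all sample sizes $m\le n$ at the cost of only one logarithm. Second, we show that this coupling has the best possible order for every set of endpoints, even among couplings designed for that set, and we find the optimal almost sure orders in \eqref{E2} and \eqref{Q2}. Third, we determine when a common bridge exists. In particular, \eqref{E2} is incompatible with \eqref{Q1} for $\eta>1/4$, so the common-bridge assertion of \cite{Necir26} has to be modified.

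The construction is the dyadic scheme of \cite{KMT75}, based on Tusn\'ady's inequality as in \cite{BM89} and \cite[Chapter 10]{Pollard02}. We run it from the sample to the bridge and use the same auxiliary randomization for every sample size. The Gaussian coefficients attached to an interval then change only when a new observation falls in that interval, which gives the maximal inequality. For the quantile process, the scheme is applied to a gamma bridge interpolating the order statistics.

For nonempty $T\subset[0,1]$, let $\mathcal N(T,h)$ be the least number of closed intervals of length $h$ that cover $T$. For $k\ge1$ and $y>0$, put
\begin{gather*}
L_n(T,k):=\log\{ek\,\mathcal N(T,k/n)\},\qquad
\psi(k,y):=\frac{y}{\log(e+y/k)}\le y,\\
\omega_n(f;T,k):=\sup\{|f(t)-f(u)|:\ t\in T,\ u\in[0,1],\ |t-u|\le k/n\}.
\end{gather*}
Section~\ref{Sec2} applies the following results to censored data. The proofs are in Sections~\ref{Sec3}--\ref{Sec5}.

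\begin{theorem}\label{Theo1}
Let $U_1,U_2,\ldots$ be any i.i.d.\ uniform sequence. An extension of its probability space carries two sequences of standard Brownian bridges, $\{B_n\}$ and $\{\widetilde B_n\}$, with the following property. For every $n\ge1$, every nonempty $T\subset[0,1]$ and every $x\ge0$, with probability at least $1-Ce^{-x}$, the inequalities
\begin{align}
\max_{1\le m\le n}\sqrt m\;\omega_n(\alpha_m-B_m;T,k)&\le C\,\psi\bigl(k,L_n(T,k)+x\bigr),\label{main-e}\\
\sqrt n\;\omega_n(\beta_n-\widetilde B_n;T,k)&\le C\,\{L_n(T,k)+x\}\label{main-q}
\end{align}
hold simultaneously for all $k\ge1$. The constant $C$ is universal.
\end{theorem}

From now on, $B_n$ and $\widetilde B_n$ are the bridges constructed in the proof of Theorem~\ref{Theo1}. The symbol $B_n'$ denotes arbitrary standard Brownian bridges defined jointly with the sample.

\begin{theorem}\label{Theo2}
Let $0\le\nu<1/2$.

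\smallskip\noindent
{\rm(a)} Let $k_n\ge1$, let $T_n\subset[0,1]$ be nonempty, and put
\[
L_n:=L_n(T_n,k_n),\qquad
r_n^{(e)}:=\frac{\psi(k_n,L_n)}{k_n^{1/2-\nu}},\qquad
r_n^{(q)}:=\frac{L_n}{k_n^{1/2-\nu}} .
\]
Then
\[
\Delta_{n,\nu}(\alpha_n-B_n;T_n,k_n)=\OP(r_n^{(e)}),\qquad
\Delta_{n,\nu}(\beta_n-\widetilde B_n;T_n,k_n)=\OP(r_n^{(q)}).
\]
Conversely, suppose that $T_n\subset(2k_n/n,1]$ and $L_n\to\infty$. There is a universal $c>0$ such that, for any $B_n'$, with probability tending to one,
\[
\Delta_{n,\nu}(\alpha_n-B_n';T_n,k_n)\ge c\,r_n^{(e)},\qquad
\Delta_{n,\nu}(\beta_n-B_n';T_n,k_n)\ge c\,r_n^{(q)} .
\]
This remains true when $s$ is restricted to $[k_n/n,2k_n/n]$.

\smallskip\noindent
{\rm(b)} For fixed $t\in(0,1)$ and $\lambda>0$, almost surely,
\begin{gather*}
0<\limsup_{n\to\infty}\frac{\log\log\log n}{\log\log n}\,\Delta_{n,\nu}(\alpha_n-B_n;\{t\},\lambda)<\infty,\\
0<\limsup_{n\to\infty}\frac{1}{\log n}\,\Delta_{n,\nu}(\beta_n-\widetilde B_n;\{t\},\lambda)<\infty .
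\end{gather*}
Both lower bounds hold for every sequence $B_n'$.
\end{theorem}

\begin{theorem}\label{Theo3}
Fix $t\in(0,1)$, $\lambda>0$ and $\nu,\eta\in[0,1/2)$. Put $\mu:=\min(\nu,\eta)$ and
\[
\kappa_n:=\sqrt n\quad\text{if }\mu=0,\qquad
\kappa_n:=(\sqrt n\,\log n)^{1/(1-2\mu)}\quad\text{if }\mu>0 .
\]
{\rm(a)} Let $0<k_n=o(n)$, and replace $\lambda$ by $k_n$ in \eqref{E2} and \eqref{Q2}. One sequence of bridges satisfying all of \eqref{E1}--\eqref{Q2} exists if and only if $\liminf_n k_n/\kappa_n>0$. This forces $\mu<1/4$.

\smallskip\noindent
{\rm(b)} If $\eta>1/4$, no sequence of bridges satisfies both \eqref{E2} and \eqref{Q1} with the cutoff $\lambda$.

\smallskip\noindent
{\rm(c)} Extend $B_n$ to $\mathbb R$ with period one. Then
\begin{equation}\label{timechange}
\sup_{0\le s<t}\frac{\sqrt n\,|\beta_n(s;t)-(B_n\circ V_n)(s;t)|}{\log(e+ns)}=\OP(1).
\end{equation}
If $\eta<1/4$, the single sequence $B_n$ satisfies \eqref{E1}, \eqref{E2}, \eqref{Q1} and
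\begin{equation}\label{shifted}
\sup_{\lambda/n\le s<t}\frac{n^{\eta}\,|\beta_n(s;t)-B_n(s;V_n(t))|}{s^{1/2-\eta}}=\OP(1).
\end{equation}
\end{theorem}

\begin{remark}\label{Rem1}
Take $T=\{0,t,1\}$ in Theorem~\ref{Theo1}, so that $L_n(T,k)\le\log(3ek)$. With probability at least $1-Ce^{-x}$,
\[
\sqrt n\,|\alpha_n(s;t)-B_n(s;t)|+\sqrt n\,|\beta_n(s;t)-\widetilde B_n(s;t)|\le C\{\log(e+ns)+x\}
\]
for all $0\le s\le t$, and likewise for increments from $0$ and from $1$. Note also that $\sqrt n\,\beta_n(1)=\OP(1)$. Hence $B_n$ satisfies \eqref{E1}--\eqref{E2} and $\widetilde B_n$ satisfies \eqref{Q1}--\eqref{Q2}, for all $\nu,\eta<1/2$ and every $t$, with tail bounds that do not depend on $t$. By Theorem~\ref{Theo2}{\rm(a)}, the logarithm cannot be replaced by a function of smaller order. Applying \eqref{main-e} with $n=2^j$ and $x=2\log j$ also gives
\begin{equation}\label{as-log}
\sup_{0\le s\le t}\frac{\sqrt n\,|\alpha_n(s;t)-B_n(s;t)|}{\log(e+ns)+\log\log n}=O(1)\qquad\text{a.s.}
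\end{equation}
We do not claim that $\sqrt n\,B_n$ is a Kiefer process.
\end{remark}

\begin{remark}
Theorem~\ref{Theo2}{\rm(a)} shows how far \eqref{E2} and \eqref{Q2} can be made uniform in the endpoint. For fixed $\lambda\ge1$, the supremum over $T_n\subset(2\lambda/n,1]$ can be made $\OP(1)$ exactly when $\mathcal N(T_n,1/n)$ is bounded. Over all endpoints, its optimal order is $\log n/\log\log n$ for $\alpha_n$ and $\log n$ for $\beta_n$. With a cutoff $1\le k_n=o(n)$, the supremum over all endpoints can be made $\OP(1)$ exactly when $\liminf_n k_n(\log n)^{-2/(1-2\nu)}>0$.
\end{remark}

\begin{remark}
The lower bounds in Theorem~\ref{Theo2} compare large increments, an idea going back to B\'artfai \cite{Bartfai66}. The first normalization in part {\rm(b)} is the one found by Kiefer \cite{Kiefer72} for the number of observations in an interval of length $\lambda/n$. Deheuvels \cite{Deh97} discovered, for longer increments, that the local empirical and quantile processes at an interior point can have different almost sure sizes. Theorem~\ref{Theo3} is a local form of the Bahadur--Kiefer effect, and its proof starts from the classical representation used in \cite{DM90}.
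\end{remark}

\section{Application to Censored Extreme-Value Statistics}\label{Sec2}

Suppose that we observe independent copies $(Z_j,\delta_j)$ of $Z=\min(X,Y)$ and $\delta=\mathbb I\{X\le Y\}$, where $X$ and $Y$ are independent, nonnegative and continuously distributed. Let $\theta:=\PP\{\delta=1\}\in(0,1)$. For $i=0,1$, put $\overline H^{(i)}(v):=\PP\{Z>v,\delta=i\}$, let $\overline H_n^{(i)}$ be its empirical version, and set
\[
\mathbb H_n^{(i)}(v):=\sqrt n\,\{\overline H_n^{(i)}(v)-\overline H^{(i)}(v)\},\qquad t_0:=1,\qquad t_1:=\theta .
\]
The variables $t_{\delta_j}-\overline H^{(\delta_j)}(Z_j)$ are i.i.d.\ uniform, and their empirical process $\alpha_n$ satisfies
\[
\mathbb H_n^{(i)}(v)=\alpha_n\bigl(\overline H^{(i)}(v);t_i\bigr)\qquad\text{a.s.};
\]
see \cite{EnKo92,DeEn96} and \cite[Section 2]{Necir26}. Put
\[
D_n^{(i)}(v):=\mathbb H_n^{(i)}(v)-B_n\bigl(\overline H^{(i)}(v);t_i\bigr).
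\]
By Theorem~\ref{Theo1} with $T=\{\theta,1\}$, with probability at least $1-Ce^{-x}$,
\[
\sqrt n\,|D_n^{(i)}(v)|\le C\bigl\{\log\bigl(e+n\overline H^{(i)}(v)\bigr)+x\bigr\},\qquad v\ge0,\quad i=0,1 .
\]
One bridge serves both components. Since $C$ is universal, this inequality also covers censoring proportions that tend to $0$ or $1$ with $n$.

For a fixed model, let the threshold $v_n$ satisfy $n\PP\{Z>v_n\}=k_n\ge2$. The error in the normalized tail processes is
\[
\max_{i=0,1}\ \sup_{v\ge v_n}\sqrt{n/k_n}\;|D_n^{(i)}(v)|=\OP\bigl(k_n^{-1/2}\log k_n\bigr),
\]
whereas \cite{Necir26} gives $\OP(k_n^{-\nu})$ for $\nu<1/4$. By \eqref{as-log}, the same error is almost surely $O\bigl(k_n^{-1/2}(\log k_n+\log\log n)\bigr)$, with no regularity condition on $k_n$.

\section{Proof of Theorem~\ref{Theo1}}\label{Sec3}

We first isolate a dyadic estimate and then apply it to each process. In this section $C$ denotes universal constants, and $\osc_If$ is the oscillation of $f$ on the closure of $I$. The function $\psi$ is nondecreasing in each variable and homogeneous of degree one. Moreover,
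\begin{equation}\label{psi}
\psi(k,y)\ge y/2\quad\text{if }y\le k,\qquad
\psi(k,y)\ge\sqrt{ky}/2\quad\text{if }y\ge k .
\end{equation}

\subsection{A dyadic estimate}\mbox{}

\step{Step 1: Decomposition of the oscillation.}
For a dyadic interval $J=(i2^{-l},(i+1)2^{-l}]\subset(0,1]$, let $J^-$ and $J^+$ be its left and right halves. Let $J^{(i)}$ be its ancestor of length $2^i|J|$. Sums over $i$ run over the ancestors that exist. Write $f\inc J$ for the increment of $f$ over $J$, and put
\[
e_J(f):=f\inc{J^-}-f\inc{J^+},\qquad
\Lambda_J(u):=\frac1{|J|}\int_0^u(\mathbb I_{J^-}-\mathbb I_{J^+})\in[0,1/2].
\]
Suppose that $f(0)=f(1)=0$. Iterating $f\inc{J^\pm}=\{f\inc J\mp e_J(f)\}/2$ gives, for every dyadic $I$,
\begin{equation}\label{chord}
|f\inc I|\le\sum_{i\ge1}2^{-i}|e_{I^{(i)}}(f)| .
\end{equation}

Fix $M\ge1$, a dyadic $I$ with $k:=M|I|\ge1$, and $y\ge\log(ek)$. If $k\ge y$, call \emph{leaves} the dyadic intervals $K\subset I$ with $y\le M|K|<2y$. If $k<y$, let $I$ be the only leaf. In both cases there are at most $k$ leaves and $1\le M|K|<2y$.

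At an endpoint $u$ of a leaf $K$, the function $f$ differs from its chord over $I$ by $\sum_{K\subsetneq J\subseteq I}e_J(f)\Lambda_J(u)$. Therefore
\begin{equation}\label{split}
\osc_If\le|f\inc I|+\max_K\sum_{K\subsetneq J\subseteq I}|e_J(f)|+2\max_K\osc_Kf .
\end{equation}

\step{Step 2: The Gaussian coefficients.}
Let $(Y_J)$ be i.i.d.\ standard normal. The L\'evy--Ciesielski series
\begin{equation}\label{series}
B:=\sum_J|J|^{1/2}Y_J\Lambda_J
\end{equation}
is a standard Brownian bridge with $e_J(B)=|J|^{1/2}Y_J$. Its subseries $B^K$ over $J\subseteq K$ equals $B$ minus its chord on $K$, and is a Brownian bridge of duration $|K|$. Consider the conditions
\begin{equation}\label{good}
Y_{I^{(i)}}^2\le8(y+i),\qquad
\sum_{K\subsetneq J\subseteq I}Y_J^2\le16y,\qquad
\|B^K\|_\infty^2\le2y|K|,
\end{equation}
imposed for all $i\ge1$ and all leaves $K$. For a given $i$ or $K$, they fail with probabilities at most
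\begin{equation}\label{fail}
2e^{-4(y+i)},\qquad \sqrt k\,e^{-4y},\qquad 2e^{-4y},
\end{equation}
respectively. For the second bound, use $\EE e^{Y_J^2/4}=\sqrt2$ and the fact that the sum has at most $\log_2k$ terms.

Under \eqref{good}, every leaf satisfies
\begin{equation}\label{leafB}
Y_{K^{(i)}}^2\le16(y+i)\quad(i\ge1),\qquad \osc_KB\le C\sqrt{y|K|}.
\end{equation}
The second inequality follows from the first, from \eqref{chord} applied to $K$, and from the bound on $B^K$.

Suppose also that every $J$ strictly containing a leaf satisfies
\begin{equation}\label{coef}
|e_J(f)|\le C\sum_{i\ge0}2^{-i/2}\bigl(1+Y_{J^{(i)}}^2\bigr).
\end{equation}
Then $|e_{I^{(i)}}(f)|\le C(y+i)$, so $|f\inc I|\le Cy$ by \eqref{chord}. Now sum \eqref{coef} along the chain $K\subsetneq J\subseteq I$. Each member of the chain receives a total weight at most $C$, and $I^{(i)}$ receives a total weight at most $C2^{-i/2}$. The chain has at most $\log_2k\le2y$ members, so the sum is at most $Cy$. Thus \eqref{split}, \eqref{good} and \eqref{coef} imply
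\begin{equation}\label{det}
\osc_If\le Cy+2\max_K\osc_Kf .
\end{equation}

\subsection{Uniform empirical process and its increments}\mbox{}

\step{Step 1: A construction for all sample sizes.}
Let $\Theta$ and $(\varepsilon_J)$ be independent uniform variables, independent of the sample. The variables $U_i^*:=U_i-\Theta\pmod 1$ are i.i.d.\ uniform and independent of $\Theta$. This rotation is needed only for Theorem~\ref{Theo3}(c). Let $\alpha_m^*$ be the empirical process of $U_1^*,\ldots,U_m^*$, and let $N_m(J)$ count those lying in $J$.

Let $F_r$ and $\Phi$ be the binomial$(r,1/2)$ and standard normal distribution functions. With $r=N_m(J)$ and $X=N_m(J^-)$, define
\[
Y_{m,J}:=\Phi^{-1}\bigl((1-\varepsilon_J)F_r(X-1)+\varepsilon_JF_r(X)\bigr).
\]
Fix $m$. Condition on the counts of the intervals of one generation and on the $\varepsilon$'s of earlier generations. The left-half counts in that generation are then independent binomial variables, and the displayed transformation turns them into independent standard normal variables. By induction on the generation, $(Y_{m,J})_J$ is an i.i.d.\ standard normal family. Let $B_m^*$ be its series \eqref{series}.

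Extend all empirical processes and bridges to $\mathbb R$ with period one. Then $\alpha_m(u)=\alpha_m^*(u-\Theta)-\alpha_m^*(-\Theta)$, and we define
\begin{equation}\label{rotate}
B_m(u):=B_m^*(u-\Theta)-B_m^*(-\Theta).
\end{equation}
The increments of a bridge over two arcs $I,I'$ of the circle have covariance $|I\cap I'|-|I||I'|$, which is invariant under rotation. As $\Theta$ is independent of $B_m^*$, the process $B_m$ is a standard Brownian bridge.

\step{Step 2: A pathwise bound on the coefficients.}
Tusn\'ady's inequality \cite{BM89} states that $X=F_r^{-1}(\Phi(Y))$ satisfies
\[
|2X-r|\le2+\sqrt r\,|Y|,\qquad |2X-r-\sqrt r\,Y|\le2+Y^2/4 .
\]
It applies to the variables of Step 1 and is trivial for $r=0$. Fix $m$, write $Y_J=Y_{m,J}$, and put
\[
f_m:=\sqrt m\,(\alpha_m^*-B_m^*),\qquad d_J:=\bigl|\sqrt{N_m(J)}-\sqrt{m|J|}\bigr| .
\]
The first inequality gives $|\sqrt{N_m(J^\pm)}-\sqrt{N_m(J)/2}|\le2^{-1/2}(2+|Y_J|)$. Hence $d_{J^\pm}\le2^{-1/2}(d_J+2+|Y_J|)$. Since $d_{(0,1]}=0$,
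\[
d_J\le\sum_{i\ge1}2^{-i/2}\bigl(2+|Y_{J^{(i)}}|\bigr).
\]
The second inequality gives $|e_J(f_m)|\le2+Y_J^2/4+d_J|Y_J|$. Consequently $f_m$ satisfies \eqref{coef} almost surely, for all $m$ and $J$.

\step{Step 3: The maximum over the sample size.}
Fix a dyadic $J$. Let $E_m$ be the event that $(Y_{m,J'})_{J'\subseteq J}$ belongs to a given Borel set. Its probability $p$ does not depend on $m$. The family is unchanged from $m$ to $m+1$ unless $U_{m+1}^*\in J$. Considering the last $m\le n$ for which $E_m$ occurs, we get
\[
\bigcup_{m\le n}E_m\subset E_n\cup\bigcup_{m<n}\bigl(E_m\cap\{U_{m+1}^*\in J\}\bigr).
\]
Since $U_{m+1}^*$ is independent of $E_m$, this union has probability at most $(1+n|J|)p$.

Take $M=n$ in the dyadic estimate. Apply the last bound with $J=I^{(i)}$ to the first condition in \eqref{good}, and with $J=I$ to the other two. By \eqref{fail} and $k\le e^y$, the probability that \eqref{good} fails for some $m\le n$ is at most
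\[
\sum_{i\ge1}2(1+2^ik)e^{-4(y+i)}+k(1+k)(\sqrt k+2)e^{-4y}\le Ce^{-y}.
\]

\step{Step 4: The estimate on one interval.}
For a leaf $K$, Chernoff's bound gives $\PP\{N_n(K)\ge z\}\le(en|K|/z)^z$. If $k\ge y$, take $z=2e^2y$. If $k<y$, take $z=4e\psi(k,y)$, for which \eqref{psi} gives $z/(ek)\ge2\sqrt{y/k}\ge\sqrt{e+y/k}$. In both cases the probability is at most $e^{-2y}$ and $z\le C\psi(k,y)$.

Outside an event of probability $Ce^{-y}$, it follows from \eqref{leafB} and \eqref{psi} that, for all leaves and all $m\le n$,
\[
\osc_Kf_m\le N_n(K)+n|K|+C\sqrt{yn|K|}\le C\psi(k,y).
\]
This gives $\osc_If_m\le C\psi(k,y)$, directly if $k<y$ and by \eqref{det} if $k\ge y$.

For $1\le k\le n$, an arc of length $k/n$ is covered by two adjacent closed dyadic arcs with length in $[k/n,2k/n)$. We apply the preceding bound to them, with $2y$ in place of $y$ and conditionally on $\Theta$. Thus, for every interval $I\subset\mathbb R$ of length at most $k/n$ and every $y\ge\log(ek)$,
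\begin{equation}\label{local-e}
\PP\Bigl\{\max_{m\le n}\sqrt m\,\osc_I(\alpha_m-B_m)>C\psi(k,y)\Bigr\}\le Ce^{-y}.
\end{equation}
By periodicity and monotonicity of $\psi$, this also holds for $k>n$.

\step{Step 5: All endpoints and all lengths.}
For $j\ge0$, cover $T$ by $\mathcal N(T,2^j/n)$ intervals of length $2^j/n$, and triple each about its center. Apply \eqref{local-e} to the tripled intervals with $k=3\cdot2^j$ and $y=L_n(T,2^j)+x+2$. The total exceptional probability is at most
\[
\sum_{j\ge0}C\,\mathcal N(T,2^j/n)\,e^{-L_n(T,2^j)-x}\le Ce^{-x}\sum_{j\ge0}2^{-j}.
\]
If $k\ge1$ and $2^{j-1}<k\le2^j$, then $L_n(T,2^j)\le L_n(T,k)+\log2$. Since $L_n(T,k)\ge1$, monotonicity and homogeneity of $\psi$ give \eqref{main-e}.

\subsection{Uniform quantile process and its increments}\mbox{}

\step{Step 1: A quantile inequality for symmetric beta laws.}
Let $Z$ have density proportional to $(1-z^2)^{b/2-1}$ on $(-1,1)$. Let $Y$ be the increasing function of $Z$ that is standard normal. We claim that, for $b\ge2$,
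\begin{equation}\label{beta}
|Z|\le\sqrt{2/b}\,|Y|,\qquad |bZ-\sqrt b\,Y|\le2Y^2+|Y| .
\end{equation}
We use the transformation that Wallace \cite{Wallace59} applied to Student's distribution. Put $S:=\operatorname{sgn}(Z)\{-b\log(1-Z^2)\}^{1/2}$. Its density at $w$ is proportional to
\[
e^{-w^2/2}\Bigl(\frac{v}{1-e^{-v}}\Bigr)^{1/2}
=e^{-(1-1/b)w^2/2}\Bigl(\frac{v}{e^{v}-1}\Bigr)^{1/2},\qquad v:=w^2/b .
\]
The first square root increases with $v$ and the second decreases. Hence $|S|$ lies stochastically between $|Y|$ and $\sqrt{b/(b-1)}\,|Y|$. As $S$ is an odd increasing function of $Y$,
\[
|Y|\le|S|\le\sqrt{b/(b-1)}\,|Y| .
\]
In particular $S^2\le2Y^2$ and $\sqrt b\,|S-Y|\le|Y|$. With $a=|S|/\sqrt b$, we have $|Z|=(1-e^{-a^2})^{1/2}$, so that $a\ge|Z|\ge a/\sqrt{1+a^2}\ge a-a^2$. Thus $|bZ-\sqrt b\,S|\le S^2$, and \eqref{beta} follows.

\step{Step 2: Coupling a gamma bridge.}
Take $M=n+1$. Let $\Gamma$ be a standard gamma process, and put $Q(u):=M\Gamma(Mu)/\Gamma(M)$ for $0\le u\le1$. The vector $(Q(j/M)/M)_{1\le j\le n}$ is distributed as the uniform order statistics. Using a regular conditional distribution, we may realize $Q$, for each $n$, on an extension of the given space so that $Q(j/M)=MU_{j:n}$.

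The process $Q$ is independent of $\Gamma(M)$, so $Q(u)=\EE\{\Gamma(Mu)\mid Q\}$. Jensen's inequality gives $\EE e^{Q\inc K/2}\le2^{M|K|}$ for any interval $K$. Consequently,
\begin{equation}\label{gamma}
\PP\{Q\inc K>8y\}\le e^{-2y}\qquad\text{if }M|K|\le2y .
\end{equation}

By beta--gamma independence, the variables $Z_J:=e_J(Q)/Q\inc J$ are independent. Each has the law of Step 1, with $b=b_J:=M|J|$. Let $Y_J$ be their normal transforms, let $B$ be the series \eqref{series}, and put
\[
\widetilde B_n:=-B,\qquad f(u):=Q(u)-Mu-\sqrt M\,B(u).
\]

Take $I$, $k$ and $y$ as in the dyadic estimate. By \eqref{fail}, \eqref{leafB} and \eqref{gamma}, outside an event of probability $Ce^{-y}$, conditions \eqref{good} hold and $\osc_Kf\le Cy$ for every leaf. If $k<y$, this already gives $\osc_If\le Cy$.

Suppose that $k\ge y$. Then $b_{K^{(i)}}\ge2^iy\ge2$ for $i\ge1$, and \eqref{beta} and \eqref{leafB} give
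\[
\sum_{i\ge1}|Z_{K^{(i)}}|\le C\sum_{i\ge1}\Bigl(\frac{y+i}{2^iy}\Bigr)^{1/2}\le C .
\]
Let $J$ strictly contain a leaf. Since $Q\inc J=b_J\prod_{i\ge1}(1\pm Z_{J^{(i)}})$, we obtain
\[
|Q\inc J-b_J|\le Cb_J\sum_{i\ge1}|Z_{J^{(i)}}|\le C\sqrt{b_J}\sum_{i\ge1}2^{-i/2}|Y_{J^{(i)}}| .
\]
Now
\[
e_J(f)=(Q\inc J-b_J)Z_J+\bigl(b_JZ_J-\sqrt{b_J}\,Y_J\bigr),
\]
so \eqref{beta} yields \eqref{coef}, and \eqref{det} gives $\osc_If\le Cy$. Covering by two dyadic intervals as before, we conclude that $\PP\{\osc_If>Cy\}\le Ce^{-y}$ for every interval $I\subset[0,1]$ of length at most $k/n$, whenever $k\ge1$ and $y\ge\log(ek)$.

\step{Step 3: Discretization and completion of the proof.}
For $u\in[0,1]$, put $u':=\lceil nu\rceil/M$. Then $|u-u'|\le1/M$ and $V_n(u)=Q(u')/M$. Hence
\[
\sqrt n\,\{\beta_n(u)-\widetilde B_n(u)\}
=-\frac nMf(u)-\frac nM\{Q(u')-Q(u)\}+\Bigl(\sqrt n-\frac n{\sqrt M}\Bigr)B(u).
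\]
For $u\in I$, the middle term is bounded by the increment of $Q$ over one of at most $Ck$ cells $(j/M,(j+1)/M]$, to which \eqref{gamma} applies. The last term is bounded by $\|B\|_\infty$. Therefore
\[
\PP\bigl\{\sqrt n\,\osc_I(\beta_n-\widetilde B_n)>Cy\bigr\}\le Ce^{-y}.
\]
The union bound in Step 5 of the empirical part, with intervals intersected with $[0,1]$, now gives \eqref{main-q}. \qed

\section{Proof of Theorem~\ref{Theo2}}\label{Sec4}

Put $\rho:=1/2-\nu>0$.

\step{Step 1: The upper bounds.}
For $r,k,L\ge1$, we have $\log(e+L/k)\le(1+\log r)\log\{e+L/(rk)\}$. Therefore
\begin{equation}\label{psir}
\psi(rk,L+\log r+x)\le(1+x+\log r)^2\,\psi(k,L).
\end{equation}
Also $L_n(T,rk)\le L_n(T,k)+\log r$. Apply Theorem~\ref{Theo1} to increments of length $s=rk_n/n$. Since $\sup_{r\ge1}r^{-\rho}(1+x+\log r)^2<\infty$ for each $x$, the upper bounds in (a) follow.

For (b), apply \eqref{main-e} with $n=2^j$, $T=\{t\}$ and $x=2\log j$. By the Borel--Cantelli lemma and \eqref{psir}, almost surely for all large $j$ and all $2^{j-1}<m\le2^j$,
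\[
\sqrt m\,|\alpha_m(s;t)-B_m(s;t)|\le C(1+\log r)^2\,\psi(1,1+2\log j),\qquad r:=\max(1,2^js).
\]
If $s\ge\lambda/m$, then $ms\ge\min(\lambda,1/2)\,r$. This proves the first upper bound in (b). The second follows from \eqref{main-q} with $x=2\log n$.

\step{Step 2: Comparison of binomial and Gaussian tails.}
Let $L\to\infty$ with $L=O(\log n)$. Let $1\le\ell\le\epsilon L$, where $\epsilon\le1/16$ is a small universal constant. Put
\[
v:=L/\ell\ge1/\epsilon,\qquad z:=\lfloor L/(8\log v)\rfloor .
\]
For large $n$ we have $L/(16\log v)\le z\le L/2$. We may thus fix $\epsilon$ so small that
\begin{equation}\label{gap}
\ell+2\sqrt{\ell L}=L(v^{-1}+2v^{-1/2})\le z/2 .
\end{equation}
Let $K\subset[0,1]$ be an interval of length $\ell/n$. Let $N$ count the points in $K$ among $m$ independent uniform variables, where $n/2\le m\le n$. For large $n$,
\begin{equation}\label{tails}
\PP\{N\ge z\}\ge\Bigl(\frac{\ell}{2z}\Bigr)^ze^{-2\ell}\ge v^{-z}e^{-2\ell}\ge e^{-L/4},
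\end{equation}
whereas
\begin{equation}\label{tailsB}
\PP\bigl\{\sqrt n\,B_n'\inc K>2\sqrt{\ell L}\bigr\}\le e^{-2L}.
\end{equation}
If $K$ contains at least $z$ of $U_1,\ldots,U_n$ and the event in \eqref{tailsB} does not occur, then $\sqrt n\,(\alpha_n-B_n')\inc K\ge z/2$ by \eqref{gap}.

We shall also use the negative association of multinomial counts \cite{JP83}. For the counts $N_i$ of disjoint cells, it gives $\PP\{N_i<z\text{ for all }i\}\le\prod_i\PP\{N_i<z\}$, and the same inequality for the events $\{N_i\ge z\}$.

\step{Step 3: The lower bounds in probability.}
Write $k=k_n$, $L=L_n$ and $h=k/n$. A maximal subset of $T_n$ with mutual distances greater than $h$ has at least $\mathcal N(T_n,h)/2$ points. For $t$ in this subset, the windows $[t-2h,t-h]$ are disjoint subsets of $(0,1)$. Their total length is at least $e^L/(2en)$, so $L\le\log(2en)$. If $\sqrt n\,f$ has oscillation at least $a$ on one window, then
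\[
\Delta_{n,\nu}(f;T_n,k)\ge\frac{a}{2(2k)^{\rho}},
\]
and only lengths $s\in[h,2h]$ are involved.

Take $\ell=\min(k,\epsilon L)$ in Step 2. Then $v=\max(L/k,1/\epsilon)$, so $z\ge c\,\psi(k,L)$. The windows contain at least $e^L/(4e\ell)$ disjoint cells of length $\ell/n$. For large $n$, select $q:=\lceil e^{L/2}\rceil$ of them. By \eqref{tails} and \eqref{tailsB}, outside an event of probability
\[
\exp(-qe^{-L/4})+qe^{-2L}\longrightarrow0,
\]
one selected cell satisfies $\sqrt n\,(\alpha_n-B_n')\inc K\ge z/2$. This proves the empirical lower bound.

The windows, without their right endpoints, also contain at least $q$ points $j/n$. Immediately to the right of such a point, $\sqrt n\,\beta_n$ has a jump of size $n(U_{j+1:n}-U_{j:n})$. The spacings are distributed as $n+1$ independent standard exponential variables divided by their sum. Hence the largest of these jumps exceeds $L/4$ with probability tending to one. Since $B_n'$ is continuous, this completes the proof of (a).

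\step{Step 4: The almost sure lower bound for empirical increments.}
In Step 2, take $n=2^j$, $L=\log j$, $\ell=1$ and $K_j=(t-(\lambda+1)/n,\,t-\lambda/n]$. Consider the event that $K_j$ contains at least $z$ of the $U_i$ with $n/2<i\le n$. These events are independent and have probabilities at least $j^{-1/4}$, so infinitely many occur almost surely. The events in \eqref{tailsB} have probabilities at most $j^{-2}$, so only finitely many occur. Hence $\sqrt n\,(\alpha_n-B_n')\inc{K_j}\ge z/2$ infinitely often. Here $z\sim\log\log n/(8\log\log\log n)$, as required.

\step{Step 5: The almost sure lower bound for quantile increments.}
Put $j_m:=\lfloor mt-\lambda\rfloor-1$, so that $\lambda+1\le mt-j_m<\lambda+2$. By the jump argument of Step 3, it suffices to show that, almost surely,
\begin{equation}\label{bigspacing}
m(U_{j_m+1:m}-U_{j_m:m})\ge(\log m)/9\qquad\text{for infinitely many }m .
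\end{equation}

The interval $(t,t+n^{-2/3}]$ contains $\lfloor8n^{1/3}/\log n\rfloor$ disjoint cells of length $(\log n)/(8n)$. Each is free of $U_1,\ldots,U_{2n}$ with probability $(1+o(1))n^{-1/4}$. By negative association, some cell is free with probability tending to one. Let $g$ be the midpoint of the first free cell, with $g:=t$ if there is none. Put $X_m:=m\mathbb U_m(g)-j_m$ for $n\le m\le2n$.

Only $\OP(n^{1/3})$ of the first $2n$ observations lie in $(t,t+n^{-2/3}]$. Therefore $X_m=\sqrt m\,\alpha_m(t)+\OP(n^{1/3})$, and $(X_n,X_{2n})/\sqrt n$ has a nondegenerate centered Gaussian limit. So, with probability bounded away from zero, a free cell exists and $X_n<0<X_{2n}$.

The steps of the integer sequence $X_m$ belong to $\{-1,0,1\}$. On the event just described, $X_m=0$ for some $m\in[n,2n]$. The free cell then lies between $U_{j_m:m}$ and $U_{j_m+1:m}$, which gives the inequality in \eqref{bigspacing} when $n$ is large. Thus \eqref{bigspacing} has positive probability. It is invariant under finite permutations of the sample, so the Hewitt--Savage law gives it probability one. \qed

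\section{Proof of Theorem~\ref{Theo3}}\label{Sec5}

\step{Step 1: Preliminary estimates.}
Put $R_n:=\alpha_n-\beta_n$. Since $|\mathbb U_n(V_n(u))-u|\le1/n$,
\begin{equation}\label{inverse}
\|\beta_n-\alpha_n\circ V_n\|_\infty\le n^{-1/2}\qquad\text{a.s.}
\end{equation}
Theorem~\ref{Theo1} gives $\|\alpha_n-B_n\|_\infty=\OP(n^{-1/2}\log n)$. Hence, uniformly in $u$,
\begin{equation}\label{BK}
R_n(u)=B_n(u)-B_n\bigl(u-n^{-1/2}\beta_n(u)\bigr)+\OP(n^{-1/2}\log n).
\end{equation}

We use two standard facts about a periodically extended bridge $B$. First, its modulus of continuity is at most a finite random multiple of $w(h):=\sqrt{h\log(e/h)}$ for $h\le1$. Together with \eqref{BK} and $\|\beta_n\|_\infty=\OP(1)$, this gives $\|\beta_n-B_n\|_\infty=\OP(n^{-1/5})$. Second, covering by intervals of length $h$ gives, for $0<h\le r$, $a\in\mathbb R$ and $z>0$,
\begin{equation}\label{modulus}
\PP\Bigl\{\sup_{|u-a|\le r,\ |v-u|\le h}|B(u)-B(v)|>z\sqrt h\Bigr\}\le C\,\frac rh\,e^{-cz^2}.
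\end{equation}

\step{Step 2: Sufficiency in (a).}
On the event $\{\|\beta_n\|_\infty\le A\}$, the shift in \eqref{BK} is at most $h=A/\sqrt n$. Apply \eqref{modulus} with $a=t$, $r=2^jh$ and $z^2=A'(1+j)$, and sum over $j\ge0$. Taking $A$ and $A'$ large, we find
\[
\sup_{0\le s\le t}\frac{|R_n(s;t)|}{\sqrt{\log(e+s\sqrt n)}}=\OP(n^{-1/4}).
\]
If $\liminf k_n/\kappa_n>0$, it follows that
\begin{equation}\label{Rtight}
\Delta_{n,\mu}(R_n;\{t\},k_n)=\OP(1),
\end{equation}
because $n^{1/4}k^{\mu-1/2}\sqrt{\log(e+k/\sqrt n)}$ is then bounded over $k_n\le k\le n$.

Since $k_n=o(n)$, we also have $\mu<1/4$. Subtracting the two approximations of \cite{CsCsHM86} quoted in the introduction gives
\begin{equation}\label{Rord}
\Delta^\circ_{n,\mu}(R_n;\lambda)=\OP(1)\qquad\text{for every }0\le\mu<1/4 .
\end{equation}
This statement concerns only the law of the sample. Choose $B_n'=B_n$ if $\eta\le\nu$, and $B_n'=\widetilde B_n$ otherwise. Remark~\ref{Rem1}, \eqref{Rtight} and \eqref{Rord} give all four approximations.

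\step{Step 3: Necessity in (a), and proof of (b).}
Suppose that a common sequence of bridges exists and that $k_n/\kappa_n\to0$ along a subsequence, to which we restrict. Increasing $k_n$ only weakens the approximations, so we may assume $k_n\ge1$. Subtracting the two increment approximations gives \eqref{Rtight}. As \eqref{Rtight} concerns only the law of the sample, we may use the bridges $B_n$ to disprove it.

Put
\[
\zeta:=B_n(t),\qquad h:=\zeta/\sqrt n,\qquad D_n(u):=B_n(u)-B_n(u-h).
\]
We work conditionally on $\{1\le\zeta\le2\}$, whose probability is positive and does not depend on $n$. Given $\zeta$, the process $B_n$ on $[0,t]$ is distributed as a Wiener process plus a random linear function. The linear part cancels in all differences $D_n(u)-D_n(v)$. If $\delta_n\to0$, Step 1 gives
\begin{equation}\label{freeze}
\sup_{t-\delta_n\le u\le t}|\beta_n(u)-\zeta|=\OP\bigl(n^{-1/5}+w(\delta_n)\bigr).
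\end{equation}

Suppose first that $\mu=0$, and take $\delta_n=n^{-1/2}$. By \eqref{BK}, \eqref{freeze} and the modulus of continuity, uniformly for $s\le n^{-1/2}$,
\[
R_n(s;t)=D_n(s;t)+\oP(n^{-1/4})=B_n(s;t)-B_n(s;t-h)+\oP(n^{-1/4}).
\]
The two intervals involved do not overlap, because $s\le h$. Thus, uniformly for $0\le v\le1$,
\begin{equation}\label{Wiener}
n^{1/4}R_n(v/\sqrt n;t)=\sqrt2\,W_n(v)+\oP(1),
\end{equation}
where $W_n$ is a standard Wiener process under the conditional law. For each $\epsilon>0$ we eventually have $k_n\le\epsilon\sqrt n$, and so
\[
\Delta_{n,0}(R_n;\{t\},k_n)\ge\sup_{\epsilon\le v\le1}\frac{\sqrt2\,|W_n(v)|}{\sqrt v}-\oP(1).
\]
The law of the supremum does not depend on $n$. By the law of the iterated logarithm at zero, the supremum tends to infinity as $\epsilon\downarrow0$. This contradicts \eqref{Rtight}.

The same argument proves (b). Indeed, \eqref{E2} and \eqref{Q1} with $\eta>1/4$ would give $|R_n(s;t)|\le\OP(1)\sqrt s+\oP(n^{-1/4})$, uniformly for $\max(\lambda,1)/n\le s\le n^{-1/2}$. This is incompatible with \eqref{Wiener}.

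Suppose now that $\mu>0$. Choose $\delta\in(0,1/2)$ with $n^{1/2+\delta}=o(\kappa_n)$. Replace $k_n$ by $\max(k_n,n^{1/2+\delta})$, which is still $o(n)$ and $o(\kappa_n)$. With $\delta_n=2k_n/n$, relations \eqref{BK} and \eqref{freeze} give
\[
\sup_{t-\delta_n\le u\le t}|R_n(u)-D_n(u)|=\oP\bigl(n^{-1/4}\sqrt{\log n}\bigr).
\]
The points $u_i:=t-k_n/n-ih$, for $0\le i\le n^\delta/2$, lie in $[t-2k_n/n,\,t-k_n/n]$. Given $\zeta$, the values $D_n(u_i)$ are independent centered normal variables of variance $h\ge n^{-1/2}$, up to a common additive term. Their range exceeds $n^{-1/4}\sqrt{\delta\log n}$ with probability tending to one. Hence, with conditional probability tending to one,
\[
\Delta_{n,\mu}(R_n;\{t\},k_n)\ge c_\delta\,\frac{n^{1/4}\sqrt{\log n}}{k_n^{1/2-\mu}}
=c_\delta\Bigl(\frac{\kappa_n}{k_n}\Bigr)^{1/2-\mu}\longrightarrow\infty .
\]
This again contradicts \eqref{Rtight} and completes the proof of (a).

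\step{Step 4: Passing from a fixed point to an order statistic.}
We use the averaging argument behind the Palm inversion formula. For $a\in\mathbb R$, let
\[
\Xi_a:=\bigl(\alpha_n(a+\cdot)-\alpha_n(a),\ B_n(a+\cdot)-B_n(a)\bigr).
\]
By \eqref{rotate} and the uniformity of $\Theta$, the law of $\Xi_a$ does not depend on $a$. Let $\chi(a)$ be the indicator that $\Xi_a$ belongs to a given measurable set, and put $p:=\EE\chi(0)$. We claim that, for $1\le j\le n$,
\begin{equation}\label{palm}
\PP\bigl\{\chi(a)=1\text{ for almost every }a\in[U_{j:n},U_{j:n}+1/n]\bigr\}\le2p^{1/4}.
\end{equation}

Let $(X_i)_{i\in\mathbb Z}$ be the periodized sample, with $X_i=U_{i:n}$ for $1\le i\le n$ and $X_{i+n}=X_i+1$. Put $g_i:=n\int_0^{1/n}\chi(X_i+v)\,dv\in[0,1]$. Moving the origin to $a\in[X_{i-1},X_i)$ changes $g_j$ into $g_{i+j-1}$. Averaging over one period of $a$ gives
\[
\EE g_j=\EE\sum_{i=1}^n(X_i-X_{i-1})\,g_{i+j-1}.
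\]
The circular spacings satisfy $\EE\sum_{i=1}^n(X_i-X_{i-1})^2=2/(n+1)$. The number $N(a)$ of points $X_i$ in $(a-1/n,a]$ has second moment at most $2$, so
\[
\EE\sum_{i=1}^ng_i^2\le\EE\sum_{i=1}^ng_i=n\int_0^1\EE\{\chi(a)N(a)\}\,da\le n\sqrt{2p}.
\]
The Cauchy--Schwarz inequality yields $\PP\{g_j=1\}\le\EE g_j\le2p^{1/4}$, which is \eqref{palm}.

\step{Step 5: Proof of (c).}
Call a point $a$ \emph{$A$-regular} if, for all $1\le\ell\le k$,
\begin{gather}
\sqrt n\,\osc_{[a-k/n,\,a+k/n]}(\alpha_n-B_n)\le A\log(ek),\label{reg1}\\
\sqrt n\sup_{|u-a|\le k/n,\ |v-u|\le\ell/n}|B_n(u)-B_n(v)|\le A\sqrt{\ell\log(ek)}.\label{reg2}
\end{gather}
Sum \eqref{local-e} and \eqref{modulus} over the values of $k$ and $\ell$ that are powers of two. This shows that a fixed point fails to be $A$-regular with a probability that tends to zero as $A\to\infty$, uniformly in $n$. Every point within $1/n$ of an $A$-regular point is $2A$-regular. By \eqref{palm} with $j=\lceil nt\rceil$, both inequalities therefore hold at $a=V_n(t)$, with a random $A=\OP(1)$.

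Fix $\delta\in(0,1/2)$. By \eqref{main-q}, and by \eqref{modulus} applied to $\widetilde B_n$ with $r=h=2^j/n$, we have, uniformly in $0\le s<t$,
\[
n\,|V_n(t)-V_n(t-s)-s|=\sqrt n\,|\beta_n(s;t)|\le\OP(1)\,(1+ns)^{1/2+\delta}.
\]
In particular, $V_n(t-s)$ lies within $\OP(1)(1+ns)/n$ of $V_n(t)$. Now \eqref{reg1} and \eqref{inverse} give \eqref{timechange}.

Next apply \eqref{reg2} with $u=V_n(t)-s$ and $v=V_n(t-s)$. Uniformly in $s$,
\[
\sqrt n\,\bigl|(B_n\circ V_n)(s;t)-B_n(s;V_n(t))\bigr|\le\OP(1)\,(1+ns)^{1/4+\delta}.
\]
If $\eta<1/4$, the choice $\delta=1/4-\eta$ gives \eqref{shifted}. Finally, $B_n$ satisfies \eqref{E1} and \eqref{E2} by Remark~\ref{Rem1}. It satisfies \eqref{Q1} by \eqref{E1} and \eqref{Rord}, both used with the exponent $\eta$. \qed

\end{document}
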